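# Counterexamples to Strong Convergence of the Preconditioned Split-Douglas-Rachford Algorithm and a Tight Variation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split-Douglas-Rachford (SDR) algorithm converges weakly on every solvable primal-dual monotone inclusion when its preconditioners satisfy $\|\Sigma^{1/2}LY^{1/2}\|^2<4/3$. We ask whether a better choice of preconditioners can give strong convergence. They may change at each step, but are assumed uniformly bounded and uniformly strongly monotone. In any infinite-dimensional primal space, we construct one convex problem on which, from every feasible non-optimal starting point, the error can decrease at most exponentially in the accumulated variation of the preconditioners. Hence no fixed pair, and no sequence of finite total variation, gives strong convergence from these points. We also give an explicit system of linear inequalities in $\ell^2$ on which every fixed pair in the above range gives strong convergence only from a nowhere dense set. Conversely, within any non-summable bound on the successive changes, an adaptive finite-rank update makes SDR converge strongly on every solvable inclusion. Thus, in infinite dimensions, preconditioning can guarantee strong convergence exactly when the permitted changes are not summable.

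**AMS subject classifications:** 47H05, 47J25, 65K05, 90C25

**Key words:** Split-Douglas-Rachford algorithm, preconditioning, variable metric, strong convergence, lower bound.

## 1. Introduction

Throughout, $\mathcal H$ and $\mathcal G$ are real Hilbert spaces, $A:\mathcal H\to2^{\mathcal H}$ and $B:\mathcal G\to2^{\mathcal G}$ are maximal monotone, and $L:\mathcal H\to\mathcal G$ is bounded and linear. We study the inclusion

$$\text{find }(u,x)\in\mathcal G\times\mathcal H\quad\text{s.t.}\quad 0\in Ax+L^*u,\qquad 0\in B^{-1}u-Lx,\tag{1.1}$$

whose solution set $\mathbf Z$ is assumed nonempty. When $A=\partial f$ and $B=\partial h$, it is the optimality system of $\min_x f(x)+h(Lx)$.

Briceño-Arias and Roldán [9] introduced the split-Douglas-Rachford (SDR) algorithm

$$\begin{cases}\tilde u_k=J_{\Sigma B^{-1}}(u_k+\Sigma Lx_k),\\ x_{k+1}=J_{YA}(x_k-YL^*\tilde u_k),\\ u_{k+1}=\tilde u_k+\Sigma L(x_{k+1}-x_k).\end{cases}\tag{1.2}$$

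Here $\Sigma$ and $Y$ are *preconditioners*, that is, bounded, self-adjoint, strongly monotone linear operators. The scheme contains the Douglas-Rachford (DR) method, the primal-dual hybrid gradient method (PDHG) [12] and the corresponding splitting for inclusions [23]. Wang, Cai and Chen [24] proved that SDR converges weakly under the condition

$$\|\Sigma^{1/2}LY^{1/2}\|^2<\frac43,\tag{1.3}$$

and that the constant is tight. For convex problems, this constant also appears in [2, 21].

Weak convergence of such methods need not be strong. The classical examples are those of Genel and Lindenstrauss [14] for averaged maps, Baillon [1] for gradient flows, Güler [16] for the proximal point method, and Hundal [18] for alternating projections; see also [5]. Bùi and Combettes [10] gave an example for DR, and Bauschke *et al.* [6] gave examples for DR and PDHG. Very recently, Bùi, Luo and Wang [11] showed that DR can fail to converge strongly for a subspace and a cone. Strong convergence is usually restored by changing the algorithm, through additional projections [3, 22] or Tikhonov terms [7].

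**Motivation and our contribution.** The examples above are stated for a given inner product and a selected starting point. In SDR, however, the user chooses the metric after seeing the problem. The user may also change it during the run, as in [13, 17, 20]. It is therefore natural to ask whether the weak convergence in [24] can be improved by choosing the preconditioners well.

We allow a pair $(\Sigma_k,Y_k)$ at step $k$, subject to

$$\mu\, Id\preceq\Sigma_k\preceq M\,Id,\qquad \mu\, Id\preceq Y_k\preceq M\,Id\qquad\text{for all }k,\tag{1.4}$$

for some $0<\mu\le M$. We limit the changes by a given sequence $\eta_k\ge0$:

$$\|\Sigma_{k+1}-\Sigma_k\|+\|Y_{k+1}-Y_k\|\le\eta_k.\tag{1.5}$$

Summability of the changes is a usual safeguard in adaptive methods [17, 20]. Our results are as follows.

- For infinite-dimensional $\mathcal H$, we construct a convex function $\varphi$ with unique minimizer $0$. For $A=\partial\varphi$ and $B=0$, every sequence satisfying (1.4) and every $x_0\in\operatorname{dom}\varphi\setminus\{0\}$ give
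$$\|x_n\|\ge c(\mu,M)\min\{1,\|x_0\|\}\exp\Big(-\frac1{2\mu}\sum_{k<n}\|Y_{k+1}-Y_k\|\Big),$$
with $c(\mu,M)>0$ (Theorem 3.1). On this problem SDR is a variable metric proximal point method. In particular, one function exhibits Güler's phenomenon in every equivalent Hilbert norm and from every non-optimal point of its domain.
- The coupling $L$ can also cause the failure. We give a system $x\ge0$, $Lx\le0$ in $\ell^2$, with $L$ bidiagonal, on which each fixed pair satisfying (1.3) converges strongly only from a nowhere dense set (Theorem 3.2).
- If $\sum_k\eta_k=\infty$, an adaptive rule obeying (1.3)–(1.5) makes SDR converge strongly on every solvable problem (Theorem 4.1). In infinite dimensions, the condition $\sum_k\eta_k=\infty$ is therefore tight (Corollary 4.1).

Table 1 compares the counterexamples. To our knowledge, neither a counterexample stated for all preconditioners nor the converse in Theorem 4.1 has appeared before.

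Table 1: Examples of weak but not strong convergence.

| Reference | Method | Metric | Starting points |
|---|---|---|---|
| Güler [16] | proximal point | given | selected |
| Bùi and Combettes [10] | DR | given | selected |
| Bauschke *et al.* [6] | DR, PDHG | given | selected |
| Bùi *et al.* [11] | DR for normal cones | given | selected |
| **Theorem 3.1** | SDR with $B=0$ | **all sequences with (1.4) and finite variation** | **all feasible non-optimal points** |
| **Theorem 3.2** | SDR for linear inequalities | **all fixed pairs with (1.3)** | **an open dense set, depending on the pair** |

Section 2 fixes the notation. Section 3 contains a descent inequality and the two counterexamples. Section 4 presents the adaptive rule and proves tightness, and Section 5 concludes.

## 2. Notations and preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $J_A=(Id+A)^{-1}$ for the resolvent, and $\mathcal N_C$ for the normal cone of $C$. The class of proper lower semicontinuous convex functions on $\mathcal H$ is $\Gamma_0(\mathcal H)$.

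For a bounded self-adjoint operator $U$, we put $\langle a,b\rangle_U=\langle Ua,b\rangle$ and $\|a\|_U^2=\langle Ua,a\rangle$, even if $U$ is indefinite. The relation $U\preceq U'$ means that $U'-U$ is monotone. The operator $a\otimes a$ maps $b$ to $\langle a,b\rangle a$.

The coordinates of $x\in\ell^2$ are $x(1),x(2),\dots$, and $e_1,e_2,\dots$ are the unit vectors. Inequalities between vectors are coordinatewise, and $P=\{x\in\ell^2\mid x\ge0\}$. For $x\in P$ we have $\mathcal N_P(x)=\{a\le0\mid\langle a,x\rangle=0\}$.

**Lemma 2.1** ([8, Proposition 2.7], [4, Proposition 20.38]). *The operator*

$$F:(u,x)\mapsto(B^{-1}u-Lx)\times(Ax+L^*u)$$

*is maximal monotone on $\mathcal G\oplus\mathcal H$, and $\mathbf Z=\operatorname{zer}F$. If $b_k\in Fw_k$, $b_k\to0$ and $w_k\rightharpoonup w$, then $w\in\mathbf Z$.*

**Lemma 2.2** ([24, Lemma 2.4 and Theorem 3.1]). *A pair of preconditioners satisfies (1.3) if and only if $Y^{-1}-\frac34L^*\Sigma L$ is strongly monotone. In that case every sequence $\{(u_k,x_k)\}$ generated by (1.2) converges weakly to a point of $\mathbf Z$.*

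## 3. Algorithm and lower bounds

We consider the following form of (1.2).

**Algorithm 3.1** (SDR with variable preconditioners). Given $z_k=(u_k,x_k)$ and preconditioners $\Sigma_k,Y_k$, compute

$$\begin{aligned}\tilde u_k&=J_{\Sigma_kB^{-1}}(u_k+\Sigma_kLx_k),\\ x_{k+1}&=J_{Y_kA}(x_k-Y_kL^*\tilde u_k),\\ u_{k+1}&=\tilde u_k+\Sigma_kL(x_{k+1}-x_k).\end{aligned}\tag{3.1}$$

Put $\delta x_k=x_{k+1}-x_k$, $\delta u_k=u_{k+1}-u_k$ and $H_k=\operatorname{diag}(\Sigma_k^{-1},Y_k^{-1})$. As in [9, Proposition 3.1], the definition of the resolvents gives

$$H_k(z_k-z_{k+1})\in Fw_k,\qquad w_k:=(\tilde u_k,x_{k+1})=z_{k+1}-(\Sigma_kL\,\delta x_k,\,0).\tag{3.2}$$

### 3.1. A descent inequality

The next lemma adapts the argument of [24, Lemma 3.2] to variable preconditioners. Set

$$U_k=Y_k^{-1}-L^*\Sigma_kL,\qquad V_k=Y_k^{-1}-\tfrac34L^*\Sigma_kL,\qquad Q_k=Y_k^{-1}-\tfrac12L^*\Sigma_kL.$$

**Lemma 3.1.** *Suppose that $V_k\succeq0$ for all $k$, and let $z^*\in\mathbf Z$. For $k\ge1$, define*

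$$E_k(z^*)=\|z_k-z^*\|_{H_k}^2+\tfrac12\|\delta x_{k-1}\|_{Q_{k-1}}^2.$$

*Then*

$$\begin{aligned}&E_{k+1}(z^*)+\|z_{k+1}-z^*\|^2_{H_k-H_{k+1}}\\ &\quad\le E_k(z^*)-\big\|\delta u_k-\tfrac12\Sigma_kL\,\delta x_k\big\|^2_{\Sigma_k^{-1}}-\|\delta x_k\|^2_{V_k+\frac12(Q_k-Q_{k-1})}.\end{aligned}\tag{3.3}$$

*Proof.* Let $s_k=\langle\delta u_k,L\,\delta x_k\rangle$. By (3.2) and the monotonicity of $F$, we have $\langle z_k-z_{k+1},z_{k+1}-z^*\rangle_{H_k}+s_k\ge0$. Hence

$$\|z_{k+1}-z^*\|_{H_k}^2\le\|z_k-z^*\|_{H_k}^2-\|\delta u_k\|^2_{\Sigma_k^{-1}}-\|\delta x_k\|^2_{Y_k^{-1}}+2s_k.\tag{3.4}$$

Since $Q_k+U_k=2V_k\succeq0$ and $Q_k-U_k\succeq0$, polarization gives $2\langle a,b\rangle_{U_k}\le\|a\|_{Q_k}^2+\|b\|_{Q_k}^2$ for all $a,b$. By (3.1), $-U_k\delta x_k-L^*u_{k+1}\in Ax_{k+1}$. The monotonicity of $A$ at $x_k$ and $x_{k+1}$ therefore yields

$$\begin{aligned}s_k&\le-\|\delta x_k\|_{U_k}^2+\langle\delta x_k,\delta x_{k-1}\rangle_{U_{k-1}}\\&\le-\|\delta x_k\|_{U_k}^2+\tfrac12\|\delta x_k\|^2_{Q_{k-1}}+\tfrac12\|\delta x_{k-1}\|^2_{Q_{k-1}}.\end{aligned}$$

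Use this bound for one copy of $s_k$ in (3.4). For the other copy, use

$$s_k-\|\delta u_k\|^2_{\Sigma_k^{-1}}=-\big\|\delta u_k-\tfrac12\Sigma_kL\,\delta x_k\big\|^2_{\Sigma_k^{-1}}+\tfrac14\|\delta x_k\|^2_{L^*\Sigma_kL}.$$

Now add $\frac12\|\delta x_k\|_{Q_k}^2$ to both sides. The identity $Y_k^{-1}-\frac14L^*\Sigma_kL+U_k-Q_k=V_k$ gives (3.3). □

### 3.2. A convex problem and a lower bound for variable preconditioners

Let $\mathcal H$ be infinite-dimensional, and identify $\ell^2$ with a closed subspace of $\mathcal H$. Let $S$ be the right shift on $\ell^2$, so that $Se_n=e_{n+1}$. For $t\ge0$, put

$$R_t=e^{t(S-Id)}=e^{-t}\sum_{j\ge0}\frac{t^j}{j!}S^j,\qquad\Omega_t=R_tP,\qquad p(t)=4e^t.$$

The operator $R_t$ is invertible on $\ell^2$, has norm at most one, and maps $P$ into $P$. Hence each $\Omega_t$ is a closed convex cone, and $\Omega_{t+s}=R_s\Omega_t\subset\Omega_t$ for $s\ge0$.

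**Example 3.1.** Define

$$\varphi_t(x)=e^{-p(t)^2}\operatorname{dist}(x,\Omega_t)^{p(t)},\qquad\varphi(x)=\begin{cases}\sup_{t\ge0}\varphi_t(x),&x\in P,\\+\infty,&x\in\mathcal H\setminus P.\end{cases}\tag{3.5}$$

In problem (1.1), take $A=\partial\varphi$ and $B=0$. The space $\mathcal G$ and the operator $L$ are arbitrary.

As in [1, 18], the aim is to turn the iterate through infinitely many directions while it loses little length. Here this follows from two inequalities, which say that subgradients of $\varphi$ near the origin are almost orthogonal to the point at which they are taken. This property does not depend on the preconditioner.

**Lemma 3.2.** *The function $\varphi$ belongs to $\Gamma_0(\mathcal H)$, has domain $P$, and vanishes only at $0$. Moreover, the following statements hold.*

*(i) If $x,y\in P$ and $\|x\|,\|y\|\le r\le1$, then*

$$\varphi(x)\le e^{-16}\|x\|^4,\qquad\big|\sqrt{\varphi(x)}-\sqrt{\varphi(y)}\big|\le r\|x-y\|.$$

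*(ii) If $x,y\in P$, $\|x\|<1$ and $a\in\partial\varphi(x)$, then*

$$\langle a,y-x\rangle\le2\|x\|\sqrt{\varphi(x)}\,\|y-x\|.$$

*(iii) If $x\in P$, $0<\|x\|\le1$, $a\in\partial\varphi(x)$ and $g=-\ln\varphi(x)$, then $g\ge16$ and*

$$\langle a,x\rangle\le\varphi(x)\sqrt g,\qquad2\|a\|\,\|x\|\ge\varphi(x)\,g.\tag{3.6}$$

*Proof.* Each $\varphi_t$ is convex and continuous, and $\varphi_t(x)\le\sup_{p\ge4}e^{-p^2}\|x\|^p<\infty$. Thus $\varphi\in\Gamma_0(\mathcal H)$, $\operatorname{dom}\varphi=P$ and $\varphi(0)=0$.

Let $x\in P\setminus\{0\}$, and let $n$ be the first index with $x(n)>0$. Suppose that $x=R_ty$ with $y\in P$. Then $y(i)=0$ for $i<n$, so $x(n)=e^{-t}y(n)$ and $x(n+1)\ge t\,x(n)$. Hence $x\notin\Omega_t$ for large $t$, and $\varphi(x)>0$.

(i) The first bound follows from $\operatorname{dist}(x,\Omega_t)\le\|x\|\le1$ and $p(t)\ge4$. For $p\ge4$, the derivative of $s\mapsto e^{-p^2/2}s^{p/2}$ on $[0,r]$ is at most $\frac p2e^{-p^2/2}r^{p/2-1}\le r$. So every $\sqrt{\varphi_t}$ is $r$-Lipschitz on the ball of radius $r$, and so is their supremum.

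(ii) For small $s>0$, the point $x+s(y-x)$ lies in $P$ and has norm at most $\|x\|+s\|y-x\|\le1$. By (i),

$$s\langle a,y-x\rangle\le\varphi(x+s(y-x))-\varphi(x)\le2s\|x\|\sqrt{\varphi(x)}\,\|y-x\|+O(s^2).$$

Divide by $s$ and let $s\downarrow0$.

(iii) The bound $g\ge16$ follows from (i). Let $0<s\le1$. Since $\Omega_t$ is a cone, $\varphi_t(e^sx)=e^{sp(t)}\varphi_t(x)$. If $\varphi_t(x)=e^{-G}>0$, then $G\ge g$. Also $G\ge p(t)^2$, because $\operatorname{dist}(x,\Omega_t)\le1$. The function $G\mapsto s\sqrt G-G$ decreases on $[16,\infty)$, so

$$\varphi_t(e^sx)\le e^{s\sqrt G-G}\le e^{s\sqrt g-g}.$$

Taking the supremum over $t$, we obtain

$$(e^s-1)\langle a,x\rangle\le\varphi(e^sx)-\varphi(x)\le\varphi(x)\big(e^{s\sqrt g}-1\big).$$

Dividing by $s$ and letting $s\downarrow0$ proves the first inequality in (3.6).

For the second, note that $R_sx\in\Omega_s$, so $\varphi_t(R_sx)=0$ for $t\le s$. For $t\ge0$ we have $\operatorname{dist}(R_sx,\Omega_{t+s})\le\operatorname{dist}(x,\Omega_t)$ and $p(t+s)=e^sp(t)$. Therefore

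$$\varphi_{t+s}(R_sx)\le e^{-e^{2s}p(t)^2}\operatorname{dist}(x,\Omega_t)^{e^sp(t)}\le\varphi_t(x)^{e^s}.$$

It follows that $\varphi(R_sx)\le\varphi(x)^{e^s}$, and hence

$$\langle a,x-R_sx\rangle\ge\varphi(x)-\varphi(R_sx)\ge e^{-g}-e^{-ge^s}.$$

Dividing by $s$ and letting $s\downarrow0$ gives $\langle a,x-Sx\rangle\ge\varphi(x)g$. Since $\|x-Sx\|\le2\|x\|$, the proof is complete. □

The second inequality in (3.6) is of Łojasiewicz type. Such inequalities are normally integrated to bound the length of a trajectory [19]. We use the same device to bound the total decrease of $\ln\|x_k\|$.

**Theorem 3.1.** *In Example 3.1, $\mathbf Z=\{(0,0)\}$. For all $0<\mu\le M$ there is $c=c(\mu,M)>0$ with the following property. Let Algorithm 3.1 be run with any preconditioners satisfying (1.4), from any $u_0\in\mathcal G$ and $x_0\in P\setminus\{0\}$. Then:*

*(i) For every $n\ge0$,*

$$\|x_n\|\ge c\,\min\{1,\|x_0\|\}\exp\Big(-\frac1{2\mu}\sum_{k=0}^{n-1}\|Y_{k+1}-Y_k\|\Big).\tag{3.7}$$

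*(ii) If $\sum_k\|Y_{k+1}-Y_k\|<\infty$, then $z_k\rightharpoonup0$ and $\inf_k\|x_k\|>0$. In particular, this holds for every fixed pair of preconditioners.*

*Proof.* Since $B^{-1}=\mathcal N_{\{0\}}$ and $0$ is the only minimizer of $\varphi$, we have $\mathbf Z=\{(0,0)\}$. Also $\tilde u_k=0$ for all $k$, so that $x_k\in P$ and

$$a_k:=Y_k^{-1}(x_k-x_{k+1})\in\partial\varphi(x_{k+1}).$$

Write $f_k=\varphi(x_k)$ and $\Delta_k=f_k-f_{k+1}$. The subgradient inequality gives

$$\Delta_k\ge\|\delta x_k\|^2_{Y_k^{-1}}\ge\max\big\{\mu\|a_k\|^2,\ M^{-1}\|\delta x_k\|^2\big\}.\tag{3.8}$$

Expanding the square gives

$$\|x_k\|^2_{Y_k^{-1}}=\|x_{k+1}\|^2_{Y_k^{-1}}+2\langle a_k,x_{k+1}\rangle+\|\delta x_k\|^2_{Y_k^{-1}}.\tag{3.9}$$

With $\theta_k=\|Y_{k+1}-Y_k\|/\mu$, we have $Y_{k+1}\preceq(1+\theta_k)Y_k$ and $Y_k\preceq(1+\theta_k)Y_{k+1}$. Hence

$$e^{-\theta_k}Y_k^{-1}\preceq Y_{k+1}^{-1}\preceq e^{\theta_k}Y_k^{-1}.\tag{3.10}$$

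(i) Put $r=\frac14\min\{1,M^{-1/2}\}$, and consider an index $k$ with $\|x_{k+1}\|\le r$. By Lemma 3.2(ii),

$$M^{-1}\|\delta x_k\|^2\le\langle a_k,x_k-x_{k+1}\rangle\le2\|x_{k+1}\|\sqrt{f_{k+1}}\,\|\delta x_k\|.$$

Together with $\sqrt{f_{k+1}}\le\|x_{k+1}\|^2$, this shows that

$$\|\delta x_k\|\le2M\|x_{k+1}\|\sqrt{f_{k+1}}\le\tfrac18\|x_{k+1}\|.\tag{3.11}$$

In particular, $x_{k+1}=0$ would force $x_k=0$. Since $x_0\neq0$, no iterate is zero.

By (3.11), $\|x_k\|\le2r\le1$. Lemma 3.2(i) then gives $\sqrt{f_k}\le(1+4Mr^2)\sqrt{f_{k+1}}\le\frac54\sqrt{f_{k+1}}$. Thus

$$0<f_{k+1}\le f_k\le\min\{2f_{k+1},e^{-16}\}.\tag{3.12}$$

Let $g=-\ln f_{k+1}\ge16$. From (3.6) and (3.8),

$$\frac{\langle a_k,x_{k+1}\rangle}{\|x_{k+1}\|^2}\le f_{k+1}\sqrt g\cdot\frac{4\|a_k\|^2}{f_{k+1}^2g^2}\le\frac4\mu\cdot\frac{\Delta_k}{f_{k+1}g^{3/2}}.$$

Since $g^{3/2}e^{-g/2}\le1$ for $g\ge16$, we also have

$$\frac{\|\delta x_k\|^2_{Y_k^{-1}}}{\|x_{k+1}\|^2}\le\frac{\Delta_k}{\sqrt{f_{k+1}}}\le\frac{\Delta_k}{f_{k+1}g^{3/2}}.$$

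Put $\kappa=M(1+8/\mu)$. Insert these two estimates into (3.9), and use $\ln(1+s)\le s$ and (3.12). This gives

$$\ln\frac{\|x_k\|^2_{Y_k^{-1}}}{\|x_{k+1}\|^2_{Y_k^{-1}}}\le\frac{\kappa\,\Delta_k}{f_{k+1}g^{3/2}}\le2\kappa\int_{f_{k+1}}^{f_k}\frac{ds}{s\,|\ln s|^{3/2}}.\tag{3.13}$$

Now fix $n$. Let $m$ be the largest index in $\{0,\dots,n\}$ with $\|x_m\|>r$, and let $m=0$ if there is none. Then $\|x_m\|\ge r\min\{1,\|x_0\|\}$, and (3.13) holds for $m\le k<n$. The corresponding intervals $[f_{k+1},f_k]$ do not overlap and lie in $(0,e^{-16}]$, and

$$\int_0^{e^{-16}}\frac{ds}{s\,|\ln s|^{3/2}}=\frac12.$$

Summing (3.13) and using (3.10), we get

$$\ln\|x_m\|^2_{Y_m^{-1}}\le\ln\|x_n\|^2_{Y_n^{-1}}+\kappa+\sum_{k<n}\theta_k.$$

This proves (3.7) with $c=r\sqrt{\mu/M}\,e^{-\kappa/2}$.

(ii) By (i), $\inf_k\|x_k\|>0$. Since $\langle a_k,x_{k+1}\rangle\ge f_{k+1}\ge0$, relations (3.9) and (3.10) show that $\{x_k\}$ is bounded. By (3.8), $a_k\to0$ and $\delta x_k\to0$. Hence $f_{k+1}\le\langle a_k,x_{k+1}\rangle\to0$. Every weak cluster point of $\{x_k\}$ therefore minimizes $\varphi$, so $x_k\rightharpoonup0$. Finally, $u_{k+1}=\Sigma_kL\,\delta x_k\to0$. □

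**Remark 3.1.** Theorem 3.1 does not require (1.3), and the preconditioners may be chosen with full knowledge of the problem and the starting point. If $\mathcal G$ is infinite-dimensional, we can instead construct $\varphi$ on $\mathcal G$ and take $A=\mathcal N_{\{0\}}$, $B=\partial\varphi^*$, $x_0=0$ and $u_0\in P\setminus\{0\}$. Then $x_k=0$ and $u_{k+1}=J_{\Sigma_k\partial\varphi}u_k$, so the same conclusions hold for $u_k$ and $\Sigma_k$.

**Remark 3.2.** The example also applies to the preconditioned ADMM of [24, Algorithm 4.2]. In the notation of that paper, take $f=\varphi$, $g=0$, $J=-Id$, $b=0$, $\lambda_0=0$ and $w_0=Lx_0$, with $x_0\in P\setminus\{0\}$. Its Assumption 4.2 holds, and $w_k=Lx_k+\Sigma^{-1/2}\lambda_k$ for all $k$. The $x$-subproblem then reduces to $x_{k+1}=J_{Y\partial\varphi}x_k$. Thus no choice of $(\Sigma,Y)$ turns the weak convergence in [24, Theorem 4.2] into strong convergence on this problem.

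### 3.3. A system of linear inequalities

In Example 3.1 the coupling plays no role. We now give an example in which the two monotone operators only impose sign constraints.

**Example 3.2.** Let $\mathcal H=\mathcal G=\ell^2$ and $\beta_n=2^{-n^2}$, and take

$$A=\mathcal N_P,\qquad B^{-1}=\mathcal N_P,\qquad(Lx)(j)=\beta_{2j-1}x(j)-\beta_{2j}x(j+1).$$

Then (1.1) is the optimality system of the feasibility problem $x\ge0$, $Lx\le0$.

Identify $(u,x)$ with $z=(x(1),u(1),x(2),u(2),\dots)\in\ell^2$. Then $F=\mathcal N_P+K$, where $K$ is the skew-adjoint operator

$$(Kz)(n)=\beta_nz(n+1)-\beta_{n-1}z(n-1),\qquad z(0):=0.$$

A solution satisfies $z\ge0$ and $Kz\ge0$. Hence $z(n+2)\ge z(n)\ge0$ for all $n$, and so $\mathbf Z=\{0\}$.

Fix a pair satisfying (1.3), and put $H=\operatorname{diag}(\Sigma^{-1},Y^{-1})$. In this subsection, $C$ denotes constants that depend only on this pair. We first study the resolvent $T=J_{H^{-1}F}$. It is nonexpansive for $\|\cdot\|_H$ and positively homogeneous, with $T0=0$. Let

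$$P_m=\{v\in P\mid v(n)=0\text{ for }n<m\}.$$

The next proof restarts the orbit at the end of each stage and controls the resulting error by nonexpansiveness, an idea taken from [11, 18]. For a general $H$ the orbit is not explicit, so we locate the end of a stage by averaging.

**Lemma 3.3.** *For all $m,l\ge1$ and $v\in P_m$,*

$$D_l(v):=\|v\|_H^2-\|T^lv\|_H^2\le C\,4^{-m}\|v\|_H^2.$$

*Proof.* For every $y$, we have $Ty\in P$ and $H(y-Ty)-KTy\in\mathcal N_P(Ty)$. Since $K$ is skew-adjoint, this gives

$$KTy\ge H(y-Ty),\qquad\langle y-Ty,Ty\rangle_H=0.\tag{3.14}$$

Consequently,

$$D_l(y)=\sum_{k<l}\|T^ky-T^{k+1}y\|_H^2\le l\,\|y-Ty\|_H^2.$$

Thus $D_l$ is nondecreasing in $l$. It is also $4$-Lipschitz on the unit ball of $\|\cdot\|_H$.

Let $v\in P_m$ with $\|v\|_H\le1$. The coordinates of $Kv$ with index below $m$ are nonnegative, and $v$ vanishes there. Replacing them by zero therefore gives a vector $b\in Fv$, and $\|b\|\le2\beta_m\|v\|$. Since $v=T(v+H^{-1}b)$, we get $\|v-Tv\|_H\le C\beta_m$. Hence

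$$D_l(v)\le C\,l\,\beta_m^2\qquad\text{for all }l.\tag{3.15}$$

Let $N=\lceil\beta_m^{-3/2}\rceil$ and $\bar y=\frac1N\sum_{k=1}^NT^kv\in P$. Averaging (3.14) gives $K\bar y\ge H(v-T^Nv)/N$. Coordinate $n+1$ of this inequality yields

$$\bar y(n)\le2^{-2n-1}\bar y(n+2)+\frac C{N\beta_n}.$$

Sum over $n\le m$, and use $\|\bar y\|\le C$, $\sum_{n\le m}\beta_n^{-1}\le2\beta_m^{-1}$ and $\sqrt{\beta_m}\le4^{1-m}$. We obtain

$$\sum_{n\le m}\bar y(n)\le\frac18\sum_{n\le m}\bar y(n)+C4^{-m}.$$

Hence some $k\in\{1,\dots,N\}$ satisfies $\sum_{n\le m}(T^kv)(n)\le C4^{-m}$. As $T^kv\ge0$, its distance to $P_{m+1}$ is at most $C4^{-m}$.

Let $v'$ be the projection of $T^kv$ onto the cone $P_{m+1}$ in the norm $\|\cdot\|_H$. Then $\|v'\|_H\le1$ and $\|v'-T^kv\|_H\le C4^{-m}$. By (3.15) and $N\beta_m^2\le2\sqrt{\beta_m}$,

$$D_l(v)\le D_{k+l}(v)=D_k(v)+D_l(T^kv)\le C4^{-m}+D_l(v').$$

Fix $l$, and let $\omega_m=\sup\{D_l(v)\mid v\in P_m,\ \|v\|_H\le1\}$. We have shown that $\omega_m\le C4^{-m}+\omega_{m+1}$, with $C$ independent of $l$ and $m$. By (3.15), $\omega_m\to0$ as $m\to\infty$. Therefore $\omega_m\le\frac43C4^{-m}$, and homogeneity completes the proof. □

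**Theorem 3.2.** *In Example 3.2, let $(\Sigma,Y)$ be any fixed pair of preconditioners satisfying (1.3). There is a constant $C$ such that, whenever the sequence (1.2) converges strongly, its starting point satisfies*

$$(Hz_0)(m)\le C\,2^{-m}\|z_0\|\qquad\text{for all }m\ge1.\tag{3.16}$$

*Consequently, SDR converges weakly but not strongly from every point of an open dense set. If $\Sigma$ and $Y$ are diagonal, this happens in particular for $z_0=(1/m)_{m\ge1}$.*

*Proof.* By Lemma 2.2, $z_k\rightharpoonup0$. The map $z_0\mapsto z_1$ is Lipschitz and fixes $0$, so $\|z_1\|\le C\|z_0\|$. Lemma 3.1 with constant preconditioners and $z^*=0$ then gives $\sum_{k\ge0}\|\delta x_k\|^2\le C\|z_0\|^2$. By (3.2), the vectors $\xi_k=w_k-z_{k+1}$ satisfy

$$\sum_{k\ge0}\|\xi_k\|_H^2\le C\|z_0\|^2.\tag{3.17}$$

Take $v=te_m$ with $t>0$, and put $\zeta_k=z_k-T^kv$. We have $H(T^kv-T^{k+1}v)\in F(T^{k+1}v)$. Together with (3.2), the monotonicity of $F$ gives $\langle\zeta_k-\zeta_{k+1},\zeta_{k+1}+\xi_k\rangle_H\ge0$. Therefore

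$$\begin{aligned}\|\zeta_{k+1}\|_H^2&\le\|\zeta_k\|_H^2-\|\zeta_k-\zeta_{k+1}\|_H^2+2\langle\zeta_k-\zeta_{k+1},\xi_k\rangle_H\\&\le\|\zeta_k\|_H^2+\|\xi_k\|_H^2.\end{aligned}$$

Suppose that $\{z_k\}$ converges strongly, necessarily to $0$. By (3.17) and Lemma 3.3,

$$\|v\|_H^2-C4^{-m}t^2\le\lim_k\|T^kv\|_H^2\le\|z_0-v\|_H^2+C\|z_0\|^2.$$

Expanding the square gives $2t\,(Hz_0)(m)\le C4^{-m}t^2+C\|z_0\|^2$. For $z_0\ne0$, the choice $t=2^m\|z_0\|$ proves (3.16). The case $z_0=0$ is trivial.

The set of points satisfying (3.16) is closed. For any $z$ and $\rho>0$, the point $z+\rho H^{-1}e_m$ violates (3.16) when $m$ is large, because $(Hz)(m)\to0$. Hence this set has empty interior.

Finally, if $H$ is diagonal, its entries are bounded below by a positive constant. The point $(1/m)_{m\ge1}$ then violates (3.16). □

## 4. An adaptive preconditioning rule and the tight variation condition

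### 4.1. Strong convergence with non-summable variation

We now show that the obstruction in Theorem 3.1 disappears for every non-summable sequence $\{\eta_k\}$. The idea is to add a small extra weight to the metric, and to remove it gradually along the directions that the iterates occupy.

For a self-adjoint operator $0\preceq W\preceq Id$, a vector $v$, a number $t\in[0,1]$ and an integer $j\ge1$, define

$$\Phi_j(W,v,t)=\begin{cases}W-t\,\dfrac{Wv\otimes Wv}{\|v\|_W^2},&\|v\|_W^2\ge1/j,\\[2mm] W,&\text{otherwise}.\end{cases}$$

This is modelled on the covariance update of recursive least squares with a dead zone [15]. The Cauchy-Schwarz inequality gives $Wv\otimes Wv\preceq\|v\|_W^2\,W$, so

$$0\preceq\Phi_j(W,v,t)\preceq W,\qquad\|W-\Phi_j(W,v,t)\|\le t.\tag{4.1}$$

Let $(\Sigma,Y)$ satisfy (1.3), and choose $\nu>0$ with $Y^{-1}-\frac34L^*\Sigma L\succeq\nu\,Id$. Fix any $\varepsilon>0$ such that

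$$\varepsilon\big(\|\Sigma\|^2+\|Y\|^2\big)\le1,\qquad\varepsilon\big(1+\|L\|^2\|\Sigma\|^2\big)\le\nu.\tag{4.2}$$

**Algorithm 4.1** (SDR with adaptive preconditioners). Put $t_k=\min\{1,\eta_k\}$. For all $j\ge1$, let $W_0^{j,u}$ and $W_0^{j,x}$ be the identities of $\mathcal G$ and $\mathcal H$. At step $k\ge0$:

1. Set
$$\Sigma_k^{-1}=\Sigma^{-1}+\varepsilon\sum_{j\ge1}2^{-j}W_k^{j,u},\qquad Y_k^{-1}=Y^{-1}+\varepsilon\sum_{j\ge1}2^{-j}W_k^{j,x}.$$
2. Compute $(u_{k+1},x_{k+1})$ by (3.1).
3. For $1\le j\le k$, set
$$W_{k+1}^{j,u}=\Phi_j(W_k^{j,u},u_{k+1},t_k),\qquad W_{k+1}^{j,x}=\Phi_j(W_k^{j,x},x_{k+1},t_k).$$
Leave the operators with $j>k$ unchanged.

**Lemma 4.1.** *The preconditioners of Algorithm 4.1 are nondecreasing, have increments of finite rank, and satisfy (1.3)–(1.5). For each $z^*\in\mathbf Z$, the sequence $\{E_k(z^*)\}$ is nonincreasing and $E_k(z^*)\ge\|z_k-z^*\|_H^2$, where $H=\operatorname{diag}(\Sigma^{-1},Y^{-1})$. Moreover, $z_{k+1}-z_k\to0$, every weak cluster point of $\{z_k\}$ lies in $\mathbf Z$, and*

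$$\sum_k\|z_{k+1}\|^2_{H_k-H_{k+1}}<\infty.\tag{4.3}$$

*Proof.* By (4.1),

$$H\preceq H_{k+1}\preceq H_k\preceq H+\varepsilon\,Id,\qquad\|H_k-H_{k+1}\|\le\varepsilon t_k,$$

and $H_k-H_{k+1}$ has finite rank. This gives (1.4), as well as $\Sigma_k\preceq\Sigma_{k+1}\preceq\Sigma$ and $Y_k\preceq Y_{k+1}\preceq Y$. Hence $V_k\succeq\nu\,Id$, and each pair satisfies (1.3) by Lemma 2.2.

The operator $\Sigma_{k+1}-\Sigma_k=\Sigma_{k+1}(\Sigma_k^{-1}-\Sigma_{k+1}^{-1})\Sigma_k$ has finite rank and norm at most $\varepsilon t_k\|\Sigma\|^2$. The same argument applies to $Y_k$. By (4.2), we obtain (1.5) and $\|Q_k-Q_{k-1}\|\le\nu$. Consequently,

$$V_k+\tfrac12(Q_k-Q_{k-1})\succeq\tfrac\nu2\,Id.$$

By Lemma 3.1, $\{E_k(z^*)\}$ is nonincreasing. Since $Q_k\succeq0$, we have $E_k(z^*)\ge\|z_k-z^*\|_H^2$. Summing (3.3) shows that $\delta x_k\to0$, $\delta u_k\to0$ and

$$\sum_k\|z_{k+1}-z^*\|^2_{H_k-H_{k+1}}<\infty.$$

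By telescoping, $\sum_k\|z^*\|^2_{H_k-H_{k+1}}\le\varepsilon\|z^*\|^2$. As $H_k-H_{k+1}\succeq0$, these two bounds imply (4.3). The assertion on cluster points follows from (3.2) and Lemma 2.1. □

**Theorem 4.1.** *Let $A$ and $B$ be maximal monotone with $\mathbf Z\ne\varnothing$. Suppose that (1.3) and (4.2) hold and that $\sum_k\eta_k=\infty$. Then, from every starting point, the sequence $\{z_k\}$ generated by Algorithm 4.1 converges strongly to a point of $\mathbf Z$.*

*Proof.* Fix $j\ge1$, and write $W_k=\operatorname{diag}(W_k^{j,u},W_k^{j,x})$. Let $I$ be the set of indices $k\ge j$ at which

$$\|u_{k+1}\|^2_{W_k^{j,u}}\ge1/j\quad\text{or}\quad\|x_{k+1}\|^2_{W_k^{j,x}}\ge1/j.$$

For $k\in I$, the definition of $\Phi_j$ gives

$$\|z_{k+1}\|^2_{H_k-H_{k+1}}\ge\varepsilon2^{-j}\|z_{k+1}\|^2_{W_k-W_{k+1}}\ge\frac{\varepsilon2^{-j}}j\,t_k.$$

By (4.3), it follows that

$$\sum_{k\in I}t_k<\infty.\tag{4.4}$$

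This has two consequences. First, $W_k-W_{k+1}$ vanishes for $k\notin I$, and has finite rank and norm at most $t_k$ for $k\in I$. Hence $W_k$ converges in operator norm to some $W\succeq0$, and $Id-W$ is compact.

Second, $\sum_kt_k=\infty$, so infinitely many indices $k\ge j$ lie outside $I$. At these indices, $\|z_{k+1}\|^2_{W_k}<2/j$. By Lemma 4.1, $\{z_k\}$ is bounded, and we can choose a subsequence $\{k_i\}$ of these indices with $z_{k_i+1}\rightharpoonup\bar z\in\mathbf Z$.

Put $y_i=z_{k_i+1}-\bar z$. Since $y_i\rightharpoonup0$ and $Id-W$ is compact,

$$\frac2j>\|z_{k_i+1}\|^2_{W_{k_i}}=\|y_i\|_W^2+\|\bar z\|_W^2+o(1)\ge\|y_i\|^2+o(1).$$

Thus $\limsup_i\|y_i\|^2\le2/j$. The sequence $\{E_k(\bar z)\}$ is nonincreasing, $H_k\preceq H_0$, and $\delta x_k\to0$. Therefore

$$\limsup_{k\to\infty}\|z_k-\bar z\|_H^2\le\lim_{i\to\infty}E_{k_i+1}(\bar z)\le\frac{2\|H_0\|}j.$$

It follows that $\limsup_{k,l\to\infty}\|z_k-z_l\|_H^2\le8\|H_0\|/j$. As $j$ is arbitrary, $\{z_k\}$ is a Cauchy sequence. Its limit lies in $\mathbf Z$ by Lemma 4.1. □

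**Remark 4.1.** By taking $\varepsilon$ small, all pairs $(\Sigma_k,Y_k)$ can be kept arbitrarily close to $(\Sigma,Y)$ in norm. Nevertheless, the adaptation cannot be stopped. On Example 3.1 with $x_0\in P\setminus\{0\}$, freezing the preconditioners at any step destroys strong convergence, by Theorem 3.1(ii).

### 4.2. Tightness of the variation condition

Combining the two directions gives the following characterization.

**Corollary 4.1.** *Suppose that at least one of $\mathcal H$ and $\mathcal G$ is infinite-dimensional. Let $L$ and a nonnegative sequence $\{\eta_k\}$ be given. The following statements are equivalent.*

*(i) $\sum_k\eta_k=\infty$.*

*(ii) There is a rule that selects preconditioners satisfying (1.3)–(1.5) from the past iterates, and under which Algorithm 3.1 converges strongly to a solution for all maximal monotone $A,B$ with $\mathbf Z\neq\varnothing$ and all starting points.*

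*(iii) For all $A=\partial f$ and $B=\partial h$ with $f\in\Gamma_0(\mathcal H)$, $h\in\Gamma_0(\mathcal G)$ and $\mathbf Z\ne\varnothing$, and for every starting point, some sequence of preconditioners satisfying (1.4) and (1.5) makes Algorithm 3.1 converge strongly.*

*Proof.* Small positive multiples of the identities satisfy (1.3), so Lemma 4.1 and Theorem 4.1 give (i) ⇒ (ii). The implication (ii) ⇒ (iii) is immediate. If $\sum_k\eta_k<\infty$, then (iii) fails by Theorem 3.1(ii) when $\mathcal H$ is infinite-dimensional, and by Remark 3.1 when $\mathcal G$ is. □

## 5. Conclusion

We have determined how much the preconditioners of SDR must vary to guarantee strong convergence in infinite dimensions, within the uniformly bounded and uniformly strongly monotone class. One convex problem defeats every sequence of finite total variation, from every feasible non-optimal starting point. For fixed pairs satisfying (1.3), failure is generic even on a system of linear inequalities. On the other hand, any non-summable allowance suffices for all solvable monotone inclusions, throughout the range (1.3).

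Algorithm 4.1 serves to establish tightness. It needs resolvents in metrics with corrections of growing rank, and we claim no convergence rate for it.

## References

[1] J.-B. BAILLON, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal. 28 (1978), 369–376.

[2] S. BANERT, M. UPADHYAYA, AND P. GISELSSON, *The Chambolle-Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998, 2023.

[3] H. H. BAUSCHKE AND P. L. COMBETTES, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. 26 (2001), 248–264.

[4] H. H. BAUSCHKE AND P. L. COMBETTES, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] H. H. BAUSCHKE, E. MATOUŠKOVÁ, AND S. REICH, *Projection and proximal point methods: Convergence results and counterexamples*, Nonlinear Anal. 56 (2004), 715–738.

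[6] H. H. BAUSCHKE, W. M. MOURSI, S. SINGH, AND X. WANG, *On the Bredies-Chenchene-Lorenz-Naldi algorithm*, arXiv:2307.09747, 2023.

[7] R. I. BOŢ, E. R. CSETNEK, AND D. MEIER, *Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces*, arXiv:1609.01627, 2016.

[8] L. M. BRICEÑO-ARIAS AND P. L. COMBETTES, *A monotone + skew splitting model for composite monotone inclusions in duality*, SIAM J. Optim. 21 (2011), 1230–1250.

[9] L. M. BRICEÑO-ARIAS AND F. ROLDÁN, *Split-Douglas-Rachford algorithm for composite monotone inclusions and split-ADMM*, SIAM J. Optim. 31 (2021), 2987–3013.

[10] M. N. BÙI AND P. L. COMBETTES, *The Douglas-Rachford algorithm converges only weakly*, SIAM J. Control Optim. 58 (2020), 1118–1120.

[11] M. N. BÙI, H. LUO, AND X. WANG, *The Douglas-Rachford algorithm for normal cones converges only weakly*, arXiv:2610.26147, 2026.

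[12] A. CHAMBOLLE AND T. POCK, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision 40 (2011), 120–145.

[13] P. L. COMBETTES AND B. C. VŨ, *Variable metric forward-backward splitting with applications to monotone inclusions in duality*, Optimization 63 (2014), 1289–1318.

[14] A. GENEL AND J. LINDENSTRAUSS, *An example concerning fixed points*, Israel J. Math. 22 (1975), 81–86.

[15] G. C. GOODWIN AND K. S. SIN, *Adaptive Filtering Prediction and Control*, Prentice-Hall, 1984.

[16] O. GÜLER, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. 29 (1991), 403–419.

[17] B. S. HE, L.-Z. LIAO, D. R. HAN, AND H. YANG, *A new inexact alternating directions method for monotone variational inequalities*, Math. Program. 92 (2002), 103–118.

[18] H. S. HUNDAL, *An alternating projection that does not converge in norm*, Nonlinear Anal. 57 (2004), 35–61.

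[19] K. KURDYKA, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier 48 (1998), 769–783.

[20] D. A. LORENZ AND Q. TRAN-DINH, *Non-stationary Douglas-Rachford and alternating direction method of multipliers: Adaptive stepsizes and convergence*, arXiv:1801.03765, 2018.

[21] Y. M. MA, X. J. CAI, B. JIANG, AND D. R. HAN, *Understanding the convergence of the preconditioned PDHG method: A view of indefinite proximal ADMM*, J. Sci. Comput. 94 (2023), arXiv:2301.02984.

[22] M. V. SOLODOV AND B. F. SVAITER, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program. 87 (2000), 189–202.

[23] B. C. VŨ, *A splitting algorithm for dual monotone inclusions involving cocoercive operators*, Adv. Comput. Math. 38 (2013), 667–681.

[24] M. R. WANG, X. J. CAI, AND Y. X. CHEN, *Convergence analysis of split-Douglas-Rachford algorithm and a novel preconditioned ADMM with an improved condition*, Numer. Math. Theor. Meth. Appl. (2024), doi:10.4208/nmtma.OA-2023-0113.
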